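\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Rcav}{R_{\mathrm{cav}}}

\title{Bounds with a Sharp Additive Gap on Optimal Exponents in Active Simple Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give upper and lower bounds on the optimal error exponent $e^*$ of Active Simple Hypothesis Testing (ASHT) whose gap is controlled on every instance. For a single-letter quantity $U$, read off from the Hamiltonian of the problem, we prove $1/U\le 1/e^*\le 1/U+1/B$. Here $B$ is the order-$1/2$ R\'enyi divergence of the hardest pair of hypotheses. The gap does not involve the number of hypotheses, actions or outputs, and its coefficient is optimal. Hence $U$ is asymptotically exact whenever the pairwise Chernoff bound is loose by a growing factor. The result extends to the whole exponent region and to finite composite hypotheses. It rests on a family of nonconcave subsolutions. This family and a new converse are at least as tight as all the PDE bounds of \cite{MV} on $e^*$. Both can be strictly tighter, the lower bound by a factor approaching two.
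\end{abstract}

\section{Introduction}
In Active Simple Hypothesis Testing (ASHT), one of $m$ known channels is in force, and a controller has $T$ uses of it to find out which. Each input, or action, may depend on everything observed so far. The smallest achievable probability of error decays exponentially in $T$, and we study the exponent $e^*$ of this decay.

The model is the fixed-budget form of Chernoff's design of experiments \cite{Che}. It appears in channel discrimination \cite{Hay}, controlled sensing \cite{NAV} and best arm identification \cite{KTH}. For $m\ge3$, the exponent is known in general only as the value of a game, or equivalently through a nonconvex Partial Differential Equation (PDE) \cite{KTH,Vij}. Mandal and Vijayan \cite{MV} derived several families of bounds from this PDE, with no estimate of the distance between the upper and lower bounds.

Our main result, Theorem~\ref{thm:main}, states that every instance satisfies
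\[
\frac1U\le\frac1{e^*}\le\frac1U+\frac1B ,
\]
with $U$ and $B$ given by the single-letter formulae \eqref{eq:U} and \eqref{eq:B}. The reciprocal $1/e^*$ is the number of samples needed per nat of reliability, and $1/B$ is at most the same cost for the hardest two hypotheses alone. So $1/U$ gives the cost of testing $m$ hypotheses to within the cost of one binary test. The lower bounds of \cite{MV} cannot give such a result: they can stay a factor of two below $e^*$ along instances on which $e^*/U\to1$.

\section{Problem Formulation}
Let $\mathcal H=\{H_1,\dots,H_m\}$, $m\ge2$, where $H_i=\{P^i_a : a\in\mathcal A\}$ and $|\mathcal A|=K$. As in \cite{MV}, every $P^i_a$ has full support on a finite set $\mathcal Y$. We assume that any two hypotheses differ under some action, since otherwise $e^*=0$.

At each time $t\le T$, a policy $\pi_T$ picks an action $a_t$ from the past, possibly at random. Under $H_i$ it then observes $y_t\sim P^i_{a_t}$. At the end it announces $\hat i_T\in[m]$. We write $P_e(i,\pi_T)$ for the probability under $H_i$ that $\hat i_T\ne i$.

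\begin{defn}
The \textbf{error exponent} of a sequence $\Pi=(\pi_T)_{T\ge1}$ under $H_i$ is
\[
e(H_i,\Pi)=\liminf_{T\to\infty}-\tfrac1T\log P_e(i,\pi_T).
\]
For $\lambda\in(0,\infty)^m$, the \textbf{weighted minimax exponent} is
\[
e^*_\lambda=\sup_\Pi\min_i\lambda_i\,e(H_i,\Pi).
\]
The \textbf{minimax-optimal exponent} $e^*=e^*(\mathcal H)$ is the case $\lambda=(1,\dots,1)$. For this $\lambda$ we always drop the subscript.
\end{defn}

As $\lambda$ varies, $e^*_\lambda$ describes the region of achievable exponent vectors.

We write $x_{(k)}$ for the $k$th smallest coordinate of $x$, $x_{\max}$ for the largest, and $\lambda x$ for the coordinatewise product. Further, $\Delta_m$ is the probability simplex and $[e_i,e_j]$ is its edge between the basis vectors $e_i$ and $e_j$. For a channel $Q=(Q_a)_{a\in\mathcal A}$ and $w\in\Delta_K$, let
\[
d_Q(w)=\Bigl(\sum_a w_aD(Q_a\|P^i_a)\Bigr)_{i\in[m]} ,
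\]
where $D$ is the relative entropy.

\section{Related Work}
Let $C=\min_{i\ne j}\max_aC(P^i_a,P^j_a)$, where $C(\cdot,\cdot)$ is the Chernoff information. \cite{Hay} proved $e^*=C$ for $m=2$. \cite{NAV} proved $e^*\le C$ for all $m$, found the best non-adaptive exponent, and showed that adaptive policies can exceed it. \cite{KTH} introduced multi-letter upper bounds $R^{go}_n$ that converge to $e^*$ as $n\to\infty$. The first of them is
\[
R^{go}_1=\min_Q\max_{w\in\Delta_K}d_Q(w)_{(2)} .
\]
\cite{Vij} identified $e^*$ with $V(0,1)$, where $V$ is the viscosity solution of
\begin{equation}\label{eq:pde}
\partial_tV=G(\nabla V),\qquad V(x,0)=x_{(2)},
\end{equation}
and
\[
G=\max_aG_a,\qquad G_a(q)=\min_{Q_a}\sum_iq_iD(Q_a\|P^i_a).
\]
The Hamiltonian of \cite{MV} is $H=-G$. \cite{Vij} also gave upper bounds from the Hopf formula, and a policy that steers the likelihood vector by Blackwell approachability \cite{Bla}. \cite{MV} bounded $V$ by replacing the initial condition with a convex or concave function, or the Hamiltonian with a convex one. They conjectured that these bounds strictly improve on \cite{KTH,Vij}.

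Feedback coding with $m$ messages is a special case of ASHT. The recent work \cite{Zon} describes the feedback reliability of positive channels as a limit of games. For the binary symmetric channel the zero-rate exponent is explicit \cite{Ber,Zig}, as is the threshold of the related liar game \cite{Ber,SW}.

We borrow three ideas. Steering the likelihood vector comes from \cite{Vij}, and smoothing by sup-convolution from \cite{LL}. An adversary that first keeps many hypotheses alive and then attacks two of them goes back to \cite{Ber}. To our knowledge, the subsolutions below, the general form of the converse, and the additive gap are new.

\section{Preliminaries}
\begin{fact}\label{fact:G}
Each $G_a$ is Lipschitz, concave, positively homogeneous and nondecreasing in every coordinate. For $q\in\Delta_m$,
\[
G_a(q)=-\log\sum_y\prod_iP^i_a(y)^{q_i},
\]
and the minimizer is $Q_a\propto\prod_i(P^i_a)^{q_i}$.
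\end{fact}
Indeed, $G_a$ is a minimum of linear functions with bounded nonnegative coefficients. On $\Delta_m$, the objective equals the displayed value plus the divergence from $Q_a$ to the stated minimizer.

\begin{fact}[Fenchel duality, {\cite[Thm.~31.1]{Roc}}]\label{fact:sand}
Let $\xi\le\zeta$ on $\mathbb R^m$, with $\xi$ proper concave, $\zeta$ proper convex, and one of them finite everywhere. Then some affine function lies between them.
\end{fact}

We also use the minimax theorem \cite{Sio}: for a continuous convex--concave function on a product of compact convex sets, minimum and maximum may be exchanged.

All our upper bounds come from the following standard change of measure.

\begin{lemma}\label{lem:com}
Let $c\in\mathbb R^m$. Suppose that for each $T$ there is a rule choosing a distribution $Q_t$ on $\mathcal Y$ from $a_1,\dots,a_t$, with the following property. For every action sequence, at least two indices $i$ satisfy
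\begin{equation}\label{eq:X}
X_i:=\sum_{t\le T}D(Q_t\|P^i_{a_t})\le Tc_i+o(T),
\end{equation}
where the $o(T)$ term is uniform. Then every $\Pi$ has $e(H_i,\Pi)\le c_i$ for some $i$.
\end{lemma}
\begin{proof}
Run $\pi_T$ with $y_t\sim Q_t$, and call the resulting law $\mathbb Q$. Its log-likelihood ratio against $H_i$ is
\[
Z_i=\sum_{t\le T}\log\frac{Q_t(y_t)}{P^i_{a_t}(y_t)} .
\]
Under $\mathbb Q$, $Z_i-X_i$ is a sum of martingale differences. Their variances are bounded in terms of $\mathcal H$ alone, because $u\log^2u$ is bounded on $(0,1]$. By Chebyshev's inequality, the event $A=\{Z_i\le X_i+T^{2/3}\ \forall i\}$ has probability at least $1/2$ for large $T$.

One of the two indices in \eqref{eq:X} differs from $\hat i_T$. Hence for some $i$, the event $A_i$ on which $A$ holds, $\hat i_T\ne i$, and $i$ satisfies \eqref{eq:X} has probability at least $1/(2m)$. For this $i$,
\[
P_e(i,\pi_T)\ge\mathbb E_{\mathbb Q}\bigl[e^{-Z_i}\mathbf 1_{A_i}\bigr]\ge e^{-Tc_i-o(T)} .
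\]
Some $i$ occurs for infinitely many $T$.
\end{proof}

\section{Bounds on the optimal exponent}
\subsection{Bounds using nonconcave subsolutions}
Let $M$ be a nonnegative $m\times m$ matrix with zero diagonal. For $i\ne j$ put
\[
p^{ij}=\frac{M_{ij}e_i+e_j}{1+M_{ij}}\in[e_i,e_j],
\]
and define
\[
\Phi(x)=\min_{j\ne i}\ip{p^{ij}}{x},\quad\text{where } x_i=x_{(1)} .
\]
If several coordinates are smallest, every choice of $i$ gives $\Phi(x)=x_{(1)}$. So $\Phi$ is well defined, continuous and piecewise linear. Its gradients lie in $\Delta_m$, so it is $1$-Lipschitz in the Euclidean norm. Also $x_{(1)}\le\Phi(x)\le x_{(2)}$.

Since $p^{ij}$ and $p^{ji}$ may differ, $\Phi$ is in general neither convex nor concave. This lets the currently most likely hypothesis carry a small weight, whichever hypothesis that is.

Call $q$ a \textit{supergradient} of $\Phi$ at $x$ if
\[
\Phi(x+h)\le\Phi(x)+\ip qh+o(\|h\|).
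\]

\begin{lemma}\label{lem:super}
Every supergradient of $\Phi$ lies in
\[
\Gamma_M=\{q\in\Delta_m: Mq\ge q,\text{ or }(Mq)_i=q_i\text{ for some }i\}.
\]
\end{lemma}
\begin{proof}
Let $q$ be a supergradient at $x$, and let $I=\{i:x_i=x_{(1)}\}$.

If $I=\{i\}$, then near $x$ the function $\Phi$ is the minimum of the linear functions $\ip{p^{ij}}{\cdot}$, $j\ne i$. Hence $q\in\conv\{p^{ij}:j\ne i\}$. Each $p=p^{ij}$ satisfies $(Mp)_i=p_i$, and therefore so does $q$.

Let $|I|\ge2$. Then $\Phi(z)\ge z_{(1)}$ for all $z$, with equality at $z=x$. So $q$ is a supergradient of $z\mapsto z_{(1)}$ at $x$, that is, a probability vector supported on $I$. In particular $(Mq)_i\ge q_i=0$ for $i\notin I$.

For $i\in I$, take $h_i=-1$ and $h_j=M_{ij}$ for $j\ne i$. For $\epsilon>0$, the smallest coordinate of $x+\epsilon h$ is the $i$th, and $\ip{p^{ij}}h=0$ for all $j\ne i$. Thus $\Phi(x+\epsilon h)=\Phi(x)$, which gives $0\le\ip qh=(Mq)_i-q_i$.
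\end{proof}

Lemma~\ref{lem:super} says that $\Phi(x)+t\min_{\Gamma_M}G$ is a viscosity subsolution of \eqref{eq:pde}. We turn it directly into a policy, so our proofs do not rely on the identity $e^*=V(0,1)$.

\begin{theorem}\label{thm:low}
Let $E\in\mathbb R^m$ satisfy $\ip qE\le G(q)$ for all $q\in\Gamma_M$. Put $\ell_{a,y}=(-\log P^i_a(y)-E_i)_{i\in[m]}$ and $L=\max_{a,y}\|\ell_{a,y}\|_2$. For every $T$ there is a policy with
\[
P_e(i,\pi_T)\le\exp(-TE_i+L\sqrt T)\quad\text{for all }i .
\]
In particular,
\[
e^*\ge\underline e:=\sup_M\min_{q\in\Gamma_M}G(q).
\]
\end{theorem}
\begin{proof}
The hypotheses are distinct, so $L>0$. Let $\eta=1/(L\sqrt T)$ and
\[
F(x)=\max_z\Bigl\{\Phi(z)-\frac\eta2\|z-x\|_2^2\Bigr\}.
\]
As $\Phi$ is $1$-Lipschitz, the maximum exists and $\Phi\le F\le\Phi+1/(2\eta)$.

For each $x$, fix a maximizer $z$ and put $q=\eta(z-x)$. Maximality gives $\Phi(z+h)\le\Phi(z)+\ip qh+\frac\eta2\|h\|_2^2$, so $q\in\Gamma_M$ by Lemma~\ref{lem:super}. Using the same $z$ in the definition of $F(x+\ell)$ gives
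\[
F(x+\ell)\ge F(x)+\ip q\ell-\frac\eta2\|\ell\|_2^2 .
\]
Choose an action $a=a(x)$ with $G_a(q)\ge\ip qE$. By Fact~\ref{fact:G},
\[
\sum_ye^{-\ip q{\ell_{a,y}}}=e^{\ip qE-G_a(q)}\le1 .
\]
Therefore
\begin{equation}\label{eq:step}
\sum_ye^{-F(x+\ell_{a,y})}\le e^{\eta L^2/2}\,e^{-F(x)} .
\end{equation}

The policy starts at $x^0=0$, plays $a_t=a(x^{t-1})$, and sets $x^t=x^{t-1}+\ell_{a_t,y_t}$. It announces the index of a smallest coordinate of $x^T$. Under $H_i$, an output sequence has probability $e^{-TE_i-x^T_i}$. If $\hat i_T\ne i$, then $x^T_i\ge x^T_{(2)}\ge\Phi(x^T)$. Applying \eqref{eq:step} $T$ times, with $F(0)\ge0$, we get
\begin{align*}
e^{TE_i}P_e(i,\pi_T)&\le e^{1/(2\eta)}\sum_{y_1,\dots,y_T}e^{-F(x^T)}\\
&\le e^{1/(2\eta)+\eta L^2T/2}=e^{L\sqrt T}.
\end{align*}
For the last claim, take every $E_i$ equal to $\min_{\Gamma_M}G$.
\end{proof}

If all off-diagonal entries of $M$ equal $\beta/(1-\beta)$, then $(Mq)_i-q_i=(\beta-q_i)/(1-\beta)$, and $\Gamma_M$ becomes
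\[
\Gamma(\beta)=\{q\in\Delta_m:q_{\max}\le\beta,\text{ or }q_i=\beta\text{ for some }i\}.
\]

\subsection{Bounds with an additive gap}
Define
\begin{align}
U_\lambda&=\min_{q\in\Delta_m,\ q_{\max}\le1/2}\ \frac{G(\lambda q)}{1-q_{\max}},\label{eq:U}\\
B_\lambda&=\min_{i\ne j}G(\lambda_ie_i+\lambda_je_j).\label{eq:B}
\end{align}
Both are positive, because distinct hypotheses differ under some action. Taking $q=(e_i+e_j)/2$ shows that $U_\lambda\le B_\lambda$. Without weights,
\[
B=\min_{i\ne j}\max_a\Bigl(-2\log\sum_y\sqrt{P^i_a(y)P^j_a(y)}\Bigr).
\]
Since $C(P^i_a,P^j_a)=\max_{[e_i,e_j]}G_a$, Fact~\ref{fact:G} gives $C\le B\le2C$.

\begin{theorem}[Additive gap]\label{thm:main}
For every instance and every $\lambda\in(0,\infty)^m$,
\[
\frac1{U_\lambda}\le\frac1{e^*_\lambda}\le\frac1{U_\lambda}+\frac1{B_\lambda}.
\]
In particular, $U/2\le e^*\le U$, and
\[
1-\frac{e^*}{C}\le\frac{e^*}{U}\le1 .
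\]
\end{theorem}
\begin{proof}
Let $q$ attain \eqref{eq:U}, and let $Q_a$ attain $G_a(\lambda q)$. In Lemma~\ref{lem:com}, answer each action $a$ with $Q_a$. Since $X\ge0$,
\[
(1-q_{\max})(\lambda X)_{(2)}\le\ip q{\lambda X}\le T\,G(\lambda q).
\]
So two indices satisfy $\lambda_iX_i\le TU_\lambda$, and $e^*_\lambda\le U_\lambda$.

For the other direction, put
\[
\beta=\frac{U_\lambda}{U_\lambda+B_\lambda}\le\frac12,\qquad c=(1-\beta)U_\lambda=\beta B_\lambda .
\]
Then $1/c=1/U_\lambda+1/B_\lambda$. We apply Theorem~\ref{thm:low} with
\[
E_i=\frac c{\lambda_i},\qquad M_{ij}=\frac{\beta\lambda_i}{(1-\beta)\lambda_j}\quad(i\ne j).
\]
Write $p\in\Gamma_M$ as $p=\kappa\lambda q$, with $\kappa>0$ and $q\in\Delta_m$. Then $\ip pE=\kappa c$ and $G(p)=\kappa G(\lambda q)$. Moreover,
\[
(Mp)_i-p_i=\kappa\lambda_i\,\frac{\beta-q_i}{1-\beta},
\]
so $q\in\Gamma(\beta)$.

If $q_{\max}\le\beta$, then \eqref{eq:U} gives $G(\lambda q)\ge(1-\beta)U_\lambda=c$. Otherwise $q_i=\beta<q_j$ for some $i\ne j$, and Fact~\ref{fact:G} gives
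\[
G(\lambda q)\ge\beta\,G(\lambda_ie_i+\lambda_je_j)\ge\beta B_\lambda=c .
\]
In both cases $G(p)\ge\ip pE$, so $e^*_\lambda\ge c$. The last two claims follow from $U\le B$ and $C\le B$.
\end{proof}

\begin{remark}
Along any sequence of instances with $e^*/C\to0$, we get $e^*/U\to1$, however $m$, $K$ and the channels vary. The first half of the proof is elementary and in fact shows $R^{go}_1\le U$. The new content is the achievability. Proposition~\ref{prop:bits} shows that the coefficient of $1/B$ cannot be lowered.
\end{remark}

The same gap holds for composite hypotheses. Partition $[m]$ into at least two classes, and count an error when the announced class does not contain the true index. This includes the complexity-weighted minimax problem of \cite{KTH} for any finite set of bandits with full support on $\mathcal Y$ and unique best arms.

\begin{theorem}\label{thm:comp}
In \eqref{eq:U}, let $q_{\max}$ be the largest mass $q(S)$ of a class $S$. Let $B_\lambda$ be the minimum of $G(\lambda(\mu+\mu'))$ over probability vectors $\mu,\mu'$ supported on two different classes. Then the composite problem satisfies
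\[
1/U_\lambda\le1/e^*_\lambda\le1/U_\lambda+1/B_\lambda .
\]
\end{theorem}
\begin{proof}
Let $g(x)$ be the second smallest of the class minima $\min_{i\in S}x_i$. Lemma~\ref{lem:com} holds with the same proof when its two indices lie in different classes. Also $(1-q_{\max})g(x)\le\ip qx$ for $x\ge0$. This gives $e^*_\lambda\le U_\lambda$ as before.

Again $0<U_\lambda\le B_\lambda$. Define $\beta,c,E,M$ as in the last proof, and put
\[
\Phi(x)=\min_{i\in S,\,j\notin S}\ip{p^{ij}}x ,
\]
where $S$ is a class containing a smallest coordinate of $x$. Call such a class \textit{leading}. We have $x_{(1)}\le\Phi\le g$, with equalities when several classes lead. So $\Phi$ is well defined and $1$-Lipschitz, as before.

Let $h^S_i=-(1-\beta)/\lambda_i$ for $i\in S$, and $h^S_i=\beta/\lambda_i$ otherwise. Then $\ip{p^{ij}}{h^S}=0$ for $i\in S$, $j\notin S$. For $p=\kappa\lambda q$ with $q\in\Delta_m$, we have $\ip p{h^S}=\kappa(\beta-q(S))$.

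Let $p$ be a supergradient at $x$. If only $S$ leads, then $p$ is a convex combination of these $p^{ij}$, so $q(S)=\beta$. If several classes lead, then as in Lemma~\ref{lem:super}, $p$ is a probability vector supported on them. For each leading $S$ we have $\Phi(x+\epsilon h^S)=\Phi(x)$ for $\epsilon>0$, so $q(S)\le\beta$.

Hence either $q_{\max}\le\beta$, or two classes have mass at least $\beta$, in which case $q\ge\beta(\mu+\mu')$ for some $\mu,\mu'$ as in the statement. Both cases give $G(p)\ge\kappa c=\ip pE$. The proof of Theorem~\ref{thm:low} now applies, with the policy announcing a leading class of $x^T$. Indeed, every $i$ outside that class has $x^T_i\ge g(x^T)\ge\Phi(x^T)$.
\end{proof}

From here on, hypotheses are simple and unweighted.

\subsection{Bounds using a switching adversary}
The bound $R^{go}_1$ uses one channel $Q$ throughout. We now let the adversary switch once, at a time that depends on the controller's allocation. For $\tau\ge0$, let
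\[
W(x,\tau)=\min_{i\ne j}\ \max_{p\in[e_i,e_j]}\{\ip px+\tau G(p)\}.
\]

\begin{theorem}\label{thm:up}
We have $e^*\le\overline e\le R^{go}_1$, where
\[
\overline e=\inf_{Q,\theta}\ \max_{w\in\Delta_K}W\bigl(\theta(w)d_Q(w),\,1-\theta(w)\bigr).
\]
The infimum is over channels $Q$ and continuous functions $\theta:\Delta_K\to[0,1]$.
\end{theorem}
\begin{proof}
Since $W(x,0)=x_{(2)}$, the choice $\theta\equiv1$ gives $\overline e\le R^{go}_1$.

Fix $Q$ and $\theta$, and let $c$ be the maximum over $w$. Let $w_t$ be the empirical distribution of $a_1,\dots,a_t$. Let $\nu\le T$ be the first $t\ge1$ with $t/T\ge\theta(w_t)$. Up to and including time $\nu$, answer action $a$ with $Q_a$.

If $\nu\le\sqrt T$, then $0\le\nu/T-\theta(w_\nu)\le T^{-1/2}$. Otherwise $\|w_\nu-w_{\nu-1}\|_1\le2/\sqrt T$ and
\[
\theta(w_\nu)\le\nu/T<\theta(w_{\nu-1})+1/T .
\]
By uniform continuity, $\nu/T=\theta(w_\nu)+o(1)$ uniformly over action sequences. Put $x=(\nu/T)d_Q(w_\nu)$ and $\tau=1-\nu/T$. As $W$ is Lipschitz, $W(x,\tau)\le c+o(1)$.

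Let $i,j$ attain the minimum in $W(x,\tau)$. For each $a$, the minimax theorem gives $Q'_a$ with
\begin{align*}
&\max_{l\in\{i,j\}}\{x_l+\tau D(Q'_a\|P^l_a)\}\\
&\qquad=\max_{p\in[e_i,e_j]}\{\ip px+\tau G_a(p)\}\le W(x,\tau).
\end{align*}
After time $\nu$, answer $a$ with $Q'_a$. Then $X_i,X_j\le TW(x,\tau)$ whatever the remaining actions are. Lemma~\ref{lem:com} gives $e^*\le c$.
\end{proof}

\begin{corollary}\label{cor:line}
Let $\beta\in(0,1)$ and $b,c>0$. Suppose that
\[
G(se_i+(1-s)e_j)\le c+b(s-\beta)
\]
for all $i\ne j$ and $s\in[0,1]$. Suppose also that for some $Q$, every $d=d_Q(w)$ satisfies $\beta d_{(1)}+(1-\beta)d_{(2)}\le c$. Then $\overline e\le c$.
\end{corollary}
\begin{proof}
Put $u=(c-d_{(1)})/(1-\beta)\ge0$, a continuous function of $w$. The affine inequality
\[
sd_{(1)}+(1-s)d_{(2)}\le c-u(s-\beta)
\]
holds at $s=\beta$ and is an equality at $s=1$. So it holds on $[0,1]$. Take $\theta=b/(b+u)$, and evaluate $W$ on the two smallest coordinates of $d$. The terms in $s-\beta$ cancel, leaving $W(\theta d,1-\theta)\le c$.
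\end{proof}

\subsection{Comparison with the Hopf and Hopf--Lax bounds}
The bounds on $e^*$ in Theorems 1 and 2 of \cite{MV}, and in their corollaries, are values of the Hopf formula.\footnote{We read $H(v-z)$ for the printed $H(z-v)$ in the lower bounds of Theorem 2 of \cite{MV} and its corollaries, as Proposition 1 there requires.} For a proper concave $\xi\le x_{(2)}$ and a proper convex $\zeta\ge x_{(2)}$, these values are
\begin{align}
&\inf_q\bigl\{G(q)+\sup_x(\xi(x)-\ip qx)\bigr\},\label{eq:L1}\\
&\sup_q\bigl\{G(q)-\sup_x(\ip qx-\zeta(x))\bigr\}.\label{eq:U1}
\end{align}
Put $G_w=\sum_aw_aG_a$. By homogeneity, the lower and upper Hamiltonian relaxations in Theorem 3 of \cite{MV} are
\begin{align}
&\sup_w\,\inf\{x_{(2)}:\ip qx\ge G_w(q)\ \forall q\in\mathbb R^m\},\label{eq:L2}\\
&\inf\{x_{(2)}:\ip qx\ge G(q)\ \forall q\in\mathbb R^m\}.\label{eq:U2}
\end{align}
Finally, let
\[
\Rcav=\max\ \min\{G(q):q\in\conv\{p^{ij}:i\ne j\}\},
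\]
where the maximum is over all choices of one point $p^{ij}=p^{ji}$ on each edge $[e_i,e_j]$.

\begin{proposition}\label{prop:dom}
On every instance,
\[
\Rcav\le\underline e\le e^*\le\overline e\le R^{go}_1 .
\]
The bounds \eqref{eq:L1} and \eqref{eq:L2} are at most $\Rcav$. The bounds \eqref{eq:U1} and \eqref{eq:U2} are at least $R^{go}_1$.
\end{proposition}
\begin{proof}
In the chain, only $\Rcav\le\underline e$ remains to be shown. By continuity we may take each $p^{ij}$ in the open edge. Then $M_{ij}=p^{ij}_i/p^{ij}_j$ reproduces these points, and it suffices to show that $\Gamma_M$ lies in their convex hull.

If $(Mq)_i=q_i$, then $q=\sum_{j\ne i}(1+M_{ij})q_j\,p^{ij}$, which is a convex combination. Now let $Mq\ge q$. For any $x$, with $x_i=x_{(1)}$,
\[
\ip qx-x_i\ge\sum_{j\ne i}q_j(1+M_{ij})(\Phi(x)-x_i)\ge\Phi(x)-x_i .
\]
So $\ip qx\ge\min_{i\ne j}\ip{p^{ij}}x$ for all $x$, and $q$ lies in the hull by separation.

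For \eqref{eq:L1}, apply Fact~\ref{fact:sand} to $\xi\le\max(x_i,x_j)$. It gives $p^{ij}\in[e_i,e_j]$ with $\xi\le\ip{p^{ij}}\cdot$. The supremum in \eqref{eq:L1} is nonpositive on the hull of these points, so \eqref{eq:L1} is at most $\Rcav$.

In \eqref{eq:L2}, every $x=d_Q(w)$ is feasible. By the minimax theorem, the infimum is at most
\[
\min_Qd_Q(w)_{(2)}=\min_{i\ne j}\max_{[e_i,e_j]}G_w .
\]
Choose a maximizer on each edge. As $G_w$ is concave, its minimum on their hull equals the right side. Since $G_w\le G$, this is at most $\Rcav$.

For \eqref{eq:U1}, apply Fact~\ref{fact:sand} to $\min_{j\ne i}x_j\le\zeta$. It gives $q^i\in\Delta_m$ with $q^i_i=0$ and $\ip{q^i}\cdot\le\zeta$. So \eqref{eq:U1} is at least the maximum $c$ of $G$ on $\conv\{q^1,\dots,q^m\}$. The minimax theorem, applied to each action, gives $Q$ with $\ip{q^i}{d_Q(w)}\le c$ for all $i$ and $w$. Taking for $i$ a smallest coordinate of $d_Q(w)$ shows that $d_Q(w)_{(2)}\le c$. Thus $R^{go}_1\le c$.

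If $x$ is feasible in \eqref{eq:U2}, the minimax theorem on $\Delta_m$ gives $Q_a$ with $D(Q_a\|P^i_a)\le x_i$ for all $i$ and $a$. Thus $R^{go}_1\le x_{(2)}$.
\end{proof}

\begin{remark}
No upper bound of \cite{MV} is ever smaller than $R^{go}_1$. The conjecture that these bounds strictly improve on those of \cite{KTH} is therefore false.
\end{remark}

\subsection{Applications and sharpness}
Let $\mathcal H^n$ consist of $n$ copies of $\mathcal H$ that share one budget. A hypothesis is a tuple $(i_1,\dots,i_n)$, and action $(l,a)$ returns a sample of $P^{i_l}_a$. Let
\[
D^*=\min_i\max_{w\in\Delta_K}\min_{j\ne i}\sum_aw_aD(P^i_a\|P^j_a)
\]
be the worst-case rate of sequential testing, where the controller chooses when to stop \cite{Che,NAV}. Fixing the budget costs only a bounded number of extra samples per nat, however many copies there are.

\begin{corollary}\label{cor:prod}
For every $\mathcal H$,
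\[
\frac1{e^*(\mathcal H^n)}=\frac n{D^*}+O(1)\qquad(n\to\infty).
\]
\end{corollary}
\begin{proof}
The instance $\mathcal H^n$ has the same $B$ as $\mathcal H$. Its function $G$ is $q\mapsto\max_lG(q^l)$, where $q^l$ is the $l$th marginal of $q$. By Theorem~\ref{thm:main}, it suffices to estimate its value $U_n$ of \eqref{eq:U}.

Let $\mu\in\Delta_m$ with $\mu_i=0$. By concavity and Taylor's theorem, uniformly in $\mu$,
\[
0\le\rho\sum_j\mu_jD(P^i_a\|P^j_a)-G_a((1-\rho)e_i+\rho\mu)=O(\rho^2).
\]
Also $D^*=\min_{i,\mu}\max_a\sum_j\mu_jD(P^i_a\|P^j_a)$ by the minimax theorem. Take a minimizing pair $(i,\mu)$. Put mass $1/2$ on $(i,\dots,i)$, and mass $\mu_j/(2n)$ on each tuple obtained by changing one entry to $j$. Every marginal has $\rho=1/(2n)$, so $U_n\le D^*/n$.

Conversely, let $p\in\Delta_m$ and $\rho=1-p_{\max}$. Then $G(p)\ge D^*\rho-O(\rho^2)$. Two coordinates of $p$ are at least $\rho/(m-1)$, so also $G(p)\ge B\rho/(m-1)$. Hence $\rho\le G(p)/D^*+AG(p)^2$, where $A$ depends only on $\mathcal H$.

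Let $q$ attain $U_n$, and put $g=\max_lG(q^l)\le U_n\le D^*/n$. The union bound gives
\[
1-q_{\max}\le\sum_l(1-q^l_{\max})\le n(g/D^*+Ag^2).
\]
Dividing by $g$ gives $1/U_n\le n/D^*+AD^*$.
\end{proof}

The remaining examples use two distributions $P_0\ne P_1$. Let
\[
\psi(s)=-\log\sum_yP_1(y)^sP_0(y)^{1-s}.
\]
This function is analytic and strictly concave, and it vanishes at $0$ and $1$. By Fact~\ref{fact:G}, for $r\in(0,1)$ the distribution $P_r\propto P_1^rP_0^{1-r}$ satisfies
\begin{multline}\label{eq:tan}
sD(P_r\|P_1)+(1-s)D(P_r\|P_0)\\
=\psi(r)+\psi'(r)(s-r).
\end{multline}

In \textit{anomaly search}, $\mathcal A=[m]$, and $P^i_a$ is $P_1$ if $a=i$ and $P_0$ otherwise. The sequential version is studied in \cite{CZ}. For $0<c<\max\psi$, write $\{s:\psi(s)\ge c\}=[\alpha(c),1-\gamma(c)]$. Our bounds meet on this problem, with no symmetry assumption on $P_0$ and $P_1$.

\begin{corollary}\label{cor:search}
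Fix $P_0\ne P_1$. For all sufficiently large $m$, anomaly search has $\underline e=e^*=\overline e=c$, where $c$ is the unique root of
\[
(m-1)\alpha(c)+\min\{\alpha(c),\gamma(c)\}=1 .
\]
\end{corollary}
\begin{proof}
Both $\alpha$ and $\gamma$ increase continuously and strictly from $0$. So for large $m$ there is a unique root, and it tends to $0$. Put $\beta=\min\{\alpha,\gamma\}\le1/m$. Here $G(q)=\max_a\psi(q_a)$.

Since $\beta\le1/m$, every $q\in\Gamma(\beta)$ has a coordinate equal to $\beta$. If $\beta=\alpha$, this gives $G(q)\ge c$. If $\beta=\gamma$, the largest other coordinate lies in $[\frac{1-\beta}{m-1},1-\beta]=[\alpha,1-\gamma]$, and again $G(q)\ge c$. Hence $\underline e\ge c$.

We now check the conditions of Corollary~\ref{cor:line}. On each edge, $G$ is the larger of $\psi(s)$ and $\psi(1-s)$. By analyticity, we may label these functions $\psi_1,\psi_2$ so that $\psi_1\ge\psi_2$ on some $[0,s_0]$ with $s_0>0$. For large $m$ we have $\psi_1(\beta)=c$ and $\psi_1'(\beta)>0$.

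The tangent to $\psi_1$ at $\beta$ dominates $\psi_1$ everywhere, and hence $\psi_2$ on $[0,s_0]$. As $m\to\infty$, it converges uniformly to $\psi_1'(0)s$. On $[s_0,1]$ we have $\psi_1'(0)s\ge\psi_2'(0)s>\psi_2(s)$. So the tangent dominates both functions for large $m$.

Take $Q_a=P_\alpha$ for all $a$. By \eqref{eq:tan}, $d_Q(w)_i=c+\psi'(\alpha)(w_i-\alpha)$, with $\psi'(\alpha)>0$. The second condition follows from
\[
\beta w_{(1)}+(1-\beta)w_{(2)}\le\alpha\bigl(w_{(1)}+(m-1)w_{(2)}\bigr)\le\alpha .\qedhere
\]
\end{proof}

Our last example shows that the improvements are strict and that the gap is sharp. The hypotheses are the strings $v\in\{0,1\}^k$, $k\ge2$. Action $a\in[k]$ returns $v_a$ through a binary symmetric channel with crossover probability $\epsilon\in(0,1/2)$. Then $\psi$ is symmetric about $1/2$, and $G(q)=\max_a\psi(q\{v:v_a=1\})$.

\begin{proposition}\label{prop:bits}
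For this instance,
\[
\Rcav\le\psi\bigl(\tfrac1{2k}\bigr)<\underline e=\overline e=\psi\bigl(\tfrac1{k+1}\bigr)<\psi\bigl(\tfrac1k\bigr)\le R^{go}_1 .
\]
For fixed $\epsilon$, $\underline e/\Rcav\to2$ as $k\to\infty$. For fixed $k$,
\[
B\,(1/e^*-1/U)\to1\quad\text{as }\epsilon\to0 .
\]
\end{proposition}
\begin{proof}
Let $\beta=1/(k+1)$, $c=\psi(\beta)$ and $b=\psi'(\beta)>0$. If $G(q)<c$, each bit has a value of probability above $1-\beta$. The string of these values has mass above $1-k\beta=\beta$, and every other string has mass below $\beta$. So $q\notin\Gamma(\beta)$, and $\underline e\ge c$.

On every edge $G$ equals $\psi$, which lies below its tangent at $\beta$. With $Q_a=P_\beta$, \eqref{eq:tan} gives $d_{(1)}=c-b\beta$ and $d_{(2)}\le d_{(1)}+b/k$. Since $(1-\beta)/k=\beta$, Corollary~\ref{cor:line} gives $\overline e\le c$.

To bound $\Rcav$, take points in the open edges and define $M$ as in Proposition~\ref{prop:dom}. Then $M_{vv'}M_{v'v}=1$, so $M_{vv'}+M_{v'v}\ge2$. Let $N_v=\sum_{v'}(1+M_{vv'})$, summed over the $k$ neighbours of $v$. By averaging, some $N_v\ge2k$. The point $N_v^{-1}\sum_{v'}(1+M_{vv'})p^{vv'}$ of the hull gives mass $1/N_v$ to each neighbour and the rest to $v$. There $G=\psi(1/N_v)\le\psi(1/(2k))$.

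To bound $R^{go}_1$, fix $Q$. Let $u_a\le u_a+\delta_a$ be the two numbers $D(Q_a\|P_0)$ and $D(Q_a\|P_1)$. Choose $w\in\Delta_K$ with all $w_a\delta_a$ equal. Then
\begin{align*}
d_Q(w)_{(2)}&=\sum_aw_au_a+\min_aw_a\delta_a\\
&=\sum_aw_a(u_a+\delta_a/k)\ge\psi(1/k).
\end{align*}

As $0<\psi'(0)<\infty$, we have $\psi(\frac1{k+1})/\psi(\frac1{2k})\to2$. On any instance, the midpoints of the edges give $\Rcav\ge U/2\ge\underline e/2$. This proves the first limit.

Finally, $B=2\psi(1/2)$, and $\psi(s)\ge B\min\{s,1-s\}$ by concavity. The union bound over the bits gives $1-q_{\max}\le kG(q)/B$, so $B/U\le k$. As $\epsilon\to0$,
\[
\psi(s)=\min\{s,1-s\}\log(1/\epsilon)+O(1),
\]
so $B/e^*\to k+1$. Together with Theorem~\ref{thm:main}, this proves the second limit.
\end{proof}

\section{Conclusion}
We determined the reciprocal of the optimal ASHT exponent to within the additive term $1/B$, on every instance and for every weighting of the hypotheses. The coefficient of this term is optimal, and the resulting formula is asymptotically exact when the full problem is much harder than each of its pairs. The bounds $\underline e$ and $\overline e$ are never weaker than those of \cite{MV}, and both can be strictly tighter already with four hypotheses and two actions. We have not found an exact formula for every instance. When $U$ and $B$ are comparable, Theorem~\ref{thm:main} locates $e^*$ only within the factor $1+U/B\le2$.

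\end{document}
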